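\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{rmk}{Remark}
\DeclareMathOperator{\Ad}{Ad}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\Imag}{Im}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\g}{\mathfrak{g}}
\newcommand{\Q}{\mathcal{Q}}
\newcommand{\eps}{\varepsilon}
\newcommand{\bR}{\mathbf{R}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bX}{\mathbf{X}}
\newcommand{\bI}{\mathbf{I}}
\newcommand{\bB}{\mathbf{B}}
\newcommand{\bC}{\mathbf{C}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bc}{\mathbf{c}}
\newcommand{\sq}{\mathsf{q}}

\title{Compounding Independent Gaussian Extended Poses beyond Fourth Order: A Sharp Threshold of 69 Numbers for Continuous Summaries}
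\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An uncertain extended pose (orientation, velocity and position, viewed in the group $SE_2(3)$) is usually stored as a mean and a covariance, 54 numbers in all. Brossard, Barrau, Chauchat and Bonnabel propagate these through inertial kinematics to fourth order in the noise level $\sigma$, which leaves an error $O(\sigma^6)$. We determine the cost of doing better. Consider a preintegrated factor made of at least 91 independent concentrated Gaussian increments with arbitrary covariances, to be compounded with a Gaussian initial state and one further increment. If the factor is summarized by at most 68 numbers that depend continuously on its parameters, the worst-case error on the resulting covariance is at least $c\sigma^6$ for small $\sigma$. This holds for every algorithm, and for every definition of mean and covariance through smooth left-invariant moments that agrees with the usual one at leading order. With 69 numbers and one such definition, the error is zero. The formulas are explicit and hold for independent increments of any law with finite second moments, on flat or rotating Earth with known biases. For ordinary poses the threshold is 33 numbers, against 27 for a mean and a covariance.
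\end{abstract}

\section{Introduction}\label{sec:intro}

This paper asks how much must be stored about an uncertain triplet
\begin{align*}
\{\text{orientation }\bR,\ \text{velocity }\mathbf v,\ \text{position }\mathbf p\}
\end{align*}
if its covariance is to be compounded more accurately than current formulas allow.

Such a triplet, or \emph{extended pose}, is an element of the group $SE_2(3)$ of \cite{barrau}. Brossard, Barrau, Chauchat and Bonnabel \cite{brossard} write the kinematics of an Inertial Measurement Unit (IMU), on flat or rotating Earth, as
\begin{align}
\bT_{i+1}=\Gamma_i\,\Phi(\bT_i)\,\Upsilon_i .\label{eq:model}
\end{align}
Here $\Gamma_i$ is deterministic, $\Phi$ is a group automorphism, and $\Upsilon_i$ is a noisy increment. The increments can be merged into one factor before the initial state is known, which is called preintegration \cite{lupton,forster}. In \cite{brossard} each extended pose carries a covariance, propagated to fourth order in the noise level $\sigma$. The stored data are $9+45=54$ numbers.

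One might hope to gain further orders by expanding further, by choosing a better chart, or by storing a few more numbers. We show that none of this improves the worst-case order until 15 more numbers are stored, and that the error can then be removed altogether. Increments are independent and biases are known throughout. The results are the following:
\begin{enumerate}
\item a factor made of at least 91 concentrated Gaussian increments with arbitrary covariances has no continuous summary by 68 numbers that allows it to be compounded on both sides with worst-case covariance error $o(\sigma^6)$. This holds for all the definitions of mean and covariance in Section~\ref{sec:conv}, including that of \cite{brossard};
\item for one of these definitions, 69 explicit moments give the mean and covariance exactly, for any number of increments and any noise with finite second moments;
\item with 75 moments the same holds for a covariance that is always positive semidefinite and obeys the linear noise-free propagation law of \cite{brossard};
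\item for poses in $SE(3)$, the same statements hold with 43 increments, and with 32, 33 and 34 in place of 68, 69 and 75.
\end{enumerate}

\subsection{Relations with Fourth-Order Uncertainty Propagation}

The formulas of \cite{brossard} extend those of Wang and Chirikjian \cite{wang} and of Barfoot and Furgale \cite{barfoot} for $SE(3)$. They express the second moment of $\log(\exp(\xi)\exp(\sigma\eta))$ through the second moments of $\xi$ and $\eta$. When $\exp(\xi)$ is itself a product of Gaussian perturbations, the first, third and higher moments of $\xi$ are $O(\sigma^4)$. They enter the next covariance with a further factor $\sigma^2$, so the error after a fixed number of steps is $O(\sigma^6)$.

On $SE_2(3)$ there are 165 third moments, and which of them affect the covariance depends on how the covariance is defined. Informally, our theorem says that a good definition needs only 15 of them, and that no definition needs fewer. Table~\ref{tab} gives the counts. There is no gap for rotations alone, since the nine entries of $\E[\bR]$ multiply exactly under compounding.

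\begin{table}[h]
\centering
\caption{Number of stored quantities, in the setting of Theorem~\ref{thm:main}.}\label{tab}
\begin{tabular}{l|cc}
\toprule
 & $SE(3)$ & $SE_2(3)$\\\midrule
error $O(\sigma^6)$, from \cite{wang,barfoot,brossard} & 27 & 54\\
worst-case error at least $c\sigma^6$ & $\le 32$ & $\le 68$\\
no error, for a suitable covariance & 33 & 69\\
no error, for a positive semidefinite covariance & 34 & 75\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Links and Differences with Earlier Work}

Compounding was extended to correlated poses in \cite{mangelson}. Zhu \cite{zhu} recently computed the leading third moment of a product of two jointly Gaussian poses, and showed that a Gaussian replacement loses its fourth-order effect on nonlinear observations. That result concerns one particular closure, whereas our lower bound covers all continuous summaries. Ye, Jayaraman and Chirikjian \cite{ye} derive evolution equations for the logarithmic mean and covariance of a diffusion. These equations involve the whole distribution, and they are closed by quadrature or truncation.

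The existence of \emph{some} finite family of moments that compounds exactly is classical, because expected Kronecker powers of independent matrices multiply \cite{bellman}. Bingham filters use this for second moments of quaternions \cite{glover}. Dual quaternions have been used to model uncertain poses, e.g., in \cite{li}, and their analogue for extended poses is the trident quaternion of \cite{ouyang}. Our constructions rest on these ideas. Wang, Gui and Zhong \cite{wgz} propagate 24 moments on $SE_2(3)$, several of which appear below, but these are too few to carry a full covariance. To our knowledge, the lower bound and the identification of the minimal size are new.

The use of the Borsuk--Ulam theorem against continuous encoders comes from nonlinear approximation theory \cite{devore}. Measuring the size of a state by the codimension of a space of unobservable Lie brackets is in the spirit of Fliess's realization theory \cite{fliess}. The main work here is to bound this codimension for all definitions of the covariance at once.

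\subsection{Organization of the Paper}

Section~\ref{sec:prelim} sets up the problem and states the theorem. Section~\ref{sec:exact} builds the exact schemes. Section~\ref{sec:barrier} reduces the lower bound to a dimension count, which Section~\ref{sec:count} carries out. A Taylor expansion is justified in the Appendix.

\section{Mathematical Preliminaries}\label{sec:prelim}

\subsection{Poses, Extended Poses \& IMU Model}

Let $k\in\{1,2\}$ and $d=3+3k$. The group $G$ consists of the tuples $\bT=(\bR,\bx_1,\dots,\bx_k)$ with $\bR\in SO(3)$ and $\bx_j\in\R^3$, under the product
\begin{align*}
(\bR,\bx_j)(\bR',\bx_j')=(\bR\bR',\ \bx_j+\bR\bx_j').
\end{align*}
It is $SE(3)$ for $k=1$, and $SE_2(3)$ for $k=2$ with $(\bx_1,\bx_2)=(\mathbf v,\mathbf p)$. We identify its Lie algebra $\g$ with $\R^d$. For $\xi=(\phi,\rho_1,\dots,\rho_k)$,
\begin{align}
\exp(\xi)=\big(\bI+\phi_\times+\tfrac12\phi_\times^2,\ \ \rho_j+\tfrac12\phi\times\rho_j\big)+O(\|\xi\|^3),\label{eq:exp}
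\end{align}
where $\phi_\times$ is the cross product matrix. A \emph{concentrated Gaussian} with parameters $(\hat\bX,\mathbf Q)$ is $\bX=\hat\bX\exp(\sigma\eta)$ with $\eta\sim\mathcal N(0,\mathbf Q)$. We call $\hat\bX$ its nominal value.

In \eqref{eq:model}, $\Phi(\bR,\mathbf v,\mathbf p)=(\bR,\mathbf v,\mathbf p+\Delta t\,\mathbf v)$, and $\Phi(\exp\xi)=\exp(\mathbf F\xi)$ for an invertible matrix $\mathbf F$. For constant gravity and Earth rate $\Omega$, the rotating Earth model takes the form \eqref{eq:model} once $\mathbf v$ is replaced by $\mathbf v+\Omega\times\mathbf p$ \cite[Sec.~VI]{brossard}. Unrolling $n+1$ steps gives
\begin{align}
\bT=\bX_0\,\underbrace{\bX_1\cdots\bX_n}_{\text{factor}}\,\bX_{n+1},\label{eq:prod}
\end{align}
where $\bX_0=\Gamma\Phi^{n+1}(\bT_0)$ with $\Gamma$ deterministic, and $\bX_i=\Phi^{n+1-i}(\Upsilon_{i-1})$. This substitution is a homeomorphism on the parameters of concentrated Gaussians. We may therefore work with \eqref{eq:prod}, which also describes the compounding of poses when $k=1$.

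\subsection{Means \& Covariances on the Group}\label{sec:conv}

A \emph{convention} is a pair of smooth maps $\zeta,\chi$ on $G$, with values in $\R^d$ and in the symmetric $d\times d$ matrices, such that
\begin{align}
\zeta(\exp\xi)=\xi+O(\|\xi\|^2),\qquad \chi(\exp\xi)=\xi\xi^T+O(\|\xi\|^3).\label{eq:conv}
\end{align}
We assume that both maps and their first derivatives grow at most polynomially in the $\bx_j$. The mean $\bar\bT$ and covariance $\Sigma$ of a random $\bT$ are defined by
\begin{align}
\E\big[\zeta(\bar\bT^{-1}\bT)\big]=0,\qquad \Sigma=\E\big[\chi(\bar\bT^{-1}\bT)\big].\label{eq:meancov}
\end{align}
For a product of concentrated Gaussians with nominal value $\hat\bT$, the map $t\mapsto\E[\zeta(\exp(-t)\hat\bT^{-1}\bT)]$ tends in $C^1$ near $0$ to the local diffeomorphism $\zeta(\exp(-t))$ as $\sigma\to0$. So for small $\sigma$ there is a unique solution $\bar\bT$ near $\hat\bT$, and this is the one we use.

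The choice $\zeta=\log$, $\chi=\zeta\zeta^T$ gives the definition of \cite{wang}. Any other chart tangent to the logarithm is allowed, such as $(\log\bR,\mathbf v,\mathbf p)$. We cut such charts off outside a neighborhood of the identity, which changes \eqref{eq:meancov} by less than any power of $\sigma$. In \cite{barfoot,brossard} the logarithmic covariance is taken about the nominal value. Remark~\ref{rmk:nominal} shows that this is also a convention.

\subsection{Summaries \& Main Result}

Let the $\bX_i$ in \eqref{eq:prod} be independent concentrated Gaussians. A \emph{scheme of size $N$} has two parts:
\begin{enumerate}
\item a \emph{summary}, which maps the parameters of $\bX_1,\dots,\bX_n$ to $\R^N$;
\item a \emph{readout}, which receives the summary and the parameters of $\bX_0$ and $\bX_{n+1}$, and returns an estimate of the covariance $\Sigma$ of \eqref{eq:prod}.
\end{enumerate}
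The summary must be continuous wherever the nominal rotation of the factor has angle less than $\pi/2$. A pose stored in exponential coordinates thus counts as $d$ numbers. The readout is arbitrary, and both maps may depend on $n$ and $\sigma$. The formulas of \cite{brossard} form a scheme of size 54.

\begin{thm}\label{thm:main}
Let $N_1=33$ and $N_2=69$.
\begin{enumerate}
\item[(a)] Fix a convention and $n\ge d(d+1)+1$. There are $c,\sigma_0>0$ and a compact set of parameters, with positive definite covariances, such that the following holds. For every $0<\sigma\le\sigma_0$, every scheme of size $N<N_k$ makes an error of norm at least $c\sigma^6$ at some point of this set.
\item[(b)] There are a polynomial map $\mu:G\to\R^{N_k}$ and an operation $\star$, affine in each argument, such that
\begin{align}
\E[\mu(\bT\bT')]=\E[\mu(\bT)]\star\E[\mu(\bT')]\label{eq:star}
\end{align}
for all independent $\bT,\bT'$ with finite second moments. There is a convention for which \eqref{eq:meancov} depends on the law of $\bT$ only through $\E[\mu(\bT)]$. For this convention and every $n$, a scheme of size $N_k$ has zero error.
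\end{enumerate}
\end{thm}

\section{Propagating Uncertainty without Approximation}\label{sec:exact}

This section proves Theorem~\ref{thm:main}(b) and then gives the positive semidefinite variant.

\subsection{Compounding the 69 Moments}

For $\mathbf u,\mathbf w\in\R^3$ set
\begin{align}
\mathbf S(\mathbf u,\mathbf w):=\mathbf u\mathbf w^T+\mathbf w\mathbf u^T-(\mathbf u^T\mathbf w)\bI=\mathbf u\mathbf w^T+\mathbf u_\times\mathbf w_\times .\label{eq:S}
\end{align}
Let $\mu(\bT)$ list the entries of
\begin{align*}
\bR,\qquad \bx_j,\qquad \bb_j:=\bR^T\bx_j,\qquad \bB_j:=(\bx_j)_\times\bR,\qquad
\bC_{jl}:=\mathbf S(\bx_j,\bx_l)\bR\quad(j\le l),\qquad \bc:=\bx_1\times\bx_2,
\end{align*}
where $\bc$ is omitted if $k=1$. There are $9+3+3+9+9=33$ entries for $k=1$, and $9+6+6+18+27+3=69$ for $k=2$. The entries for $\bT''=\bT\bT'$ are
\begin{equation}\label{eq:rules}
\begin{aligned}
\bR''&=\bR\bR', &\qquad \bB_j''&=\bB_j\bR'+\bR\bB_j',\\
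\bx_j''&=\bx_j+\bR\bx_j', & \bc''&=\bc+\bR\bc'+\bB_1\bx_2'-\bB_2\bx_1',\\
\bb_j''&=\bR'^T\bb_j+\bb_j', & \bC_{jl}''&=\bC_{jl}\bR'+\bR\bC_{jl}'+\bx_j\bb_l'^T+\bx_l\bb_j'^T+\bB_j\bB_l'+\bB_l\bB_j'.
\end{aligned}
\end{equation}
The first five identities follow from $(\bR\mathbf u)_\times=\bR\mathbf u_\times\bR^T$. For $\bC_{jl}''$, expand the symmetric bilinear map $\mathbf S$. The cross terms have the form
\begin{align*}
\mathbf S(\bx_j,\bR\bx_l')\bR\bR'\stackrel{\eqref{eq:S}}{=}\bx_j\bx_l'^T\bR'+(\bx_j)_\times\bR(\bx_l')_\times\bR'=\bx_j\bb_l'^T+\bB_j\bB_l'.
\end{align*}

The right-hand sides of \eqref{eq:rules} are affine in $\mu(\bT)$ and affine in $\mu(\bT')$. They define $\star$, and independence gives \eqref{eq:star}.

The automorphism $\Phi$ acts on $\mu$ by a linear map $\Phi_*$. It adds $\Delta t\,(\bx_1,\bb_1,\bB_1,\bC_{11})$ to $(\bx_2,\bb_2,\bB_2,\bC_{12})$, adds $2\Delta t\,\bC_{12}+\Delta t^2\bC_{11}$ to $\bC_{22}$, and fixes the other entries. Model \eqref{eq:model} therefore becomes the exact recursion
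\begin{align}
\E[\mu(\bT_{i+1})]=\big(\mu(\Gamma_i)\star\Phi_*\E[\mu(\bT_i)]\big)\star\E[\mu(\Upsilon_i)].\label{eq:rec}
\end{align}

\begin{rmk}[Moments of the Increments]
If $\Upsilon_i=\hat\Upsilon_i\exp(\sigma\eta_i)$, then $\E[\mu(\Upsilon_i)]=\mu(\hat\Upsilon_i)\star\E[\mu(\exp(\sigma\eta_i))]$. The last expectation is an integral that depends only on the noise law. For a fixed law it is computed once.
\end{rmk}

\subsection{Recovering the Mean and the Covariance}

Write $\sym\mathbf M=\frac12(\mathbf M+\mathbf M^T)$ and $\Lambda(\mathbf M)=\sym\mathbf M-\frac12\tr(\mathbf M)\bI$, and let $\vee$ invert $\phi\mapsto\phi_\times$. Set
\begin{align*}
\zeta(\bT):=\big(\tfrac12(\bR-\bR^T)^\vee,\ \bx_1,\dots,\bx_k\big).
\end{align*}
Define the symmetric matrix $\chi(\bT)$ by its $3\times3$ blocks, indexed from $0$ to $k$:
\begin{align*}
\chi_{00}&:=2\Lambda(\bR-\bI),\\
\chi_{0j}&:=\Lambda(\bB_j)-\tfrac12(\bx_j-\bb_j)_\times,\\
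\chi_{jl}&:=\tfrac12\big(\sym\bC_{jl}-\tr(\bC_{jl})\bI\big)-\tfrac12(\bx_j\times\bx_l)_\times\qquad(1\le j\le l).
\end{align*}
To check \eqref{eq:conv}, note that $\Lambda$ kills skew matrices and that
\begin{align*}
\sym(\mathbf u\mathbf w^T)=\Lambda(\mathbf u_\times\mathbf w_\times)=\tfrac12\big(\mathbf S(\mathbf u,\mathbf w)-\tr\mathbf S(\mathbf u,\mathbf w)\,\bI\big)=\mathbf u\mathbf w^T+\tfrac12(\mathbf u\times\mathbf w)_\times .
\end{align*}
By \eqref{eq:exp}, up to $O(\|\xi\|^3)$,
\begin{align*}
\bx_j-\bb_j=\phi\times\rho_j,\qquad \bB_j=(\bx_j)_\times+(\rho_j)_\times\phi_\times,\qquad \bC_{jl}=\mathbf S(\rho_j,\rho_l).
\end{align*}
The three kinds of blocks thus equal $\phi\phi^T$, $\phi\rho_j^T$ and $\rho_j\rho_l^T$ to this order, as required.

Both $\zeta$ and $\chi$ are affine in $\mu$, and $\E[\mu(\bar\bT^{-1}\bT)]=\mu(\bar\bT^{-1})\star\E[\mu(\bT)]$. Hence \eqref{eq:meancov} involves only $\E[\mu(\bT)]$. It is solved by $\bar\bx_j=\E[\bx_j]$ and a rotation $\bar\bR$ maximizing $\tr(\bar\bR^T\E[\bR])$, which for small $\sigma$ is the solution near the nominal value. Finally, the summary $\E[\mu(\bX_1\cdots\bX_n)]$ is continuous in the parameters by dominated convergence. This proves Theorem~\ref{thm:main}(b).\hfill$\square$

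\subsection{A Positive Semidefinite Variant}

The matrix $\chi$ above is not always positive semidefinite. Six more numbers remove this drawback for extended poses, and one more for poses.

\begin{prop}\label{prop:psd}
Theorem~\ref{thm:main}(b) also holds with 75 numbers for $k=2$, and 34 for $k=1$, for a convention with $\chi\succeq0$ everywhere. Under this convention, a noise-free step of \eqref{eq:model} maps a solution $(\bar\bT,\Sigma)$ of \eqref{eq:meancov} to the solution
\begin{align*}
\big(\Gamma_i\Phi(\bar\bT)\hat\Upsilon_i,\ \mathbf A\Sigma\mathbf A^T\big),\qquad \mathbf A=\Ad_{\hat\Upsilon_i^{-1}}\mathbf F .
\end{align*}
\end{prop}

\begin{proof}
Adjoin to the quaternions central symbols $\iota_1,\dots,\iota_k$ with all $\iota_j\iota_l=0$, as in \cite{ouyang}. Imaginary parts in this algebra are identified with $\R^d$. Let $\sq_0$ be a unit quaternion representing $\bR$, and set
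\begin{align*}
\sq(\bT):=\sq_0+\sum_j\iota_j\sq_j,\qquad \sq_j:=\tfrac12\bx_j\sq_0 .
\end{align*}
This element is defined up to sign. It satisfies $\sq(\bT\bT')=\pm\sq(\bT)\sq(\bT')$ and $\sq(\exp\xi)=\pm e^{\xi/2}$.

The quadratic monomials in the $4(k+1)$ components of $\sq$ therefore compound bilinearly. They are polynomial in $(\bR,\bx_j)$, since those of $\sq_0$ are affine in $\bR$. They satisfy the $k+1$ affine relations $|\sq_0|^2=1$ and $\langle\sq_0,\sq_j\rangle=0$. This leaves $78-3=75$ numbers for $k=2$, and $36-2=34$ for $k=1$.

Take $\zeta=\Imag(\sq^2)$ and $\chi=4\Imag(\sq)\Imag(\sq)^T$. Both are quadratic in $\sq$ and satisfy \eqref{eq:conv}. A noise-free step replaces $\bar\bT^{-1}\bT$ by $\hat\Upsilon_i^{-1}\Phi(\bar\bT^{-1}\bT)\hat\Upsilon_i$. On $\sq$, this is the substitution $\iota_1\mapsto\iota_1+\Delta t\,\iota_2$ (omitted for $k=1$, where $\Phi$ is the identity) followed by a conjugation. It is an algebra automorphism that preserves the splitting into real and imaginary parts. Differentiating at the identity shows that it acts on imaginary parts by $\mathbf A$. Thus $\zeta$ becomes $\mathbf A\zeta$ and $\chi$ becomes $\mathbf A\chi\mathbf A^T$.
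\end{proof}

\begin{rmk}[The Nominal Value Is a Mean]\label{rmk:nominal}
For a product of independent concentrated Gaussians, $\hat\bT^{-1}\bT=\prod_i\exp(\sigma\eta_i')$ with independent centered Gaussians $\eta_i'$. The imaginary part of $e^{\sigma\eta_i'/2}$ is odd in $\eta_i'$. Hence each $\E[e^{\sigma\eta_i'/2}]$ has no imaginary part, and neither has their product. Choose $\zeta=2\Imag\sq$ near the identity, with the sign for which $\sq(\bI)=1$, and cut it off. Its mean equals $\hat\bT$ up to less than any power of $\sigma$, uniformly on compact parameter sets. Theorem~\ref{thm:main}(a) therefore applies to the covariance used in \cite{barfoot,brossard}.
\end{rmk}

\section{The Fourth-Order Barrier}\label{sec:barrier}

This section proves Theorem~\ref{thm:main}(a), given the dimension count of Section~\ref{sec:count}. We find two factors with the same summary, and then an initial state and an increment that tell them apart. The convention is fixed, and $\eps:=\sigma^2$.

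\subsection{Moments in the Enveloping Algebra}

Let $U$ be the universal enveloping algebra of $\g$, that is, the associative algebra generated by $\g$ with the relations $xy-yx=[x,y]$. Let $U_j$ be the span of the products of at least one and at most $j$ elements of $\g$, and let $\Q$ be the span of the squares $y^2$ with $y\in\g$. These spaces are invariant under $\Ad_g$ for $g\in G$. By the Poincar\'e--Birkhoff--Witt theorem \cite[\S17]{humphreys}, $U_j/U_{j-1}$ is the symmetric power $S^j\g$, and $U_2=\g\oplus\Q$.

We identify a symmetric matrix $\mathbf Q$ with $q=\frac12\sum_{i,j}\mathbf Q_{ij}\partial_i\partial_j\in\Q$, where $(\partial_i)$ is the standard basis of $\g$. Elements of $U$ act on smooth functions by $\langle1,\psi\rangle=\psi(\bI)$ and
\begin{align*}
\langle y_1\cdots y_r,\psi\rangle=\frac{\partial^r}{\partial t_1\cdots\partial t_r}\,\psi\big(\exp(t_1y_1)\cdots\exp(t_ry_r)\big)\Big|_{t=0}.
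\end{align*}
Set $\Pi(u):=\langle u,\chi\rangle$. By \eqref{eq:conv}, $\Pi(x+q)=\mathbf Q$ for $x\in\g$, so
\begin{align}
\ker\Pi\cap U_2=\g.\label{eq:ker}
\end{align}
To a centered Gaussian $\eta$ of covariance $q$ we attach the series
\begin{align*}
\gamma(q):=\sum_{j\ge0}\frac{\eps^j}{(2j)!}\E[\eta^{2j}]=1+\eps q+\eps^2\gamma_2(q)+\cdots,
\end{align*}
where powers are taken in $U$. All series and their products are truncated after $\eps^3$.

\begin{lem}\label{lem:taylor}
There is a smooth map $\Psi$, defined near $1$ in the affine space $1+U_6$ and with differential $\Pi$ at $1$, that has the following property. Let $g\in G$, $x\in\g$, and let the $\eta_i$ be independent centered Gaussians with covariances $q_i$. The covariance of
\begin{align*}
\bT=g\exp(\sigma\eta_0)\exp(\eps^2x)\exp(\sigma\eta_1)\cdots\exp(\sigma\eta_{n+1})\,g^{-1}
\end{align*}
is $\Psi(m)+O(\eps^4)$, where
\begin{align*}
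m=\Ad_g\big(\gamma(q_0)(1+\eps^2x)\gamma(q_1)\cdots\gamma(q_{n+1})\big).
\end{align*}
The remainder is uniform for $g$, $x$ and the $q_i$ in compact sets.
\end{lem}

The proof is in the Appendix.

\subsection{Visible \& Invisible Directions}

Define
\begin{align}
V&:=U_2+[\g,U_3],\nonumber\\
K&:=\big\{w\in V:\ \Pi(\Ad_gw)=0\text{ and }\Pi(\Ad_g[w,q])=0\text{ for all }g\in G,\ q\in\Q\big\}.\label{eq:K}
\end{align}
We will perturb the moments of a factor, at order $\sigma^4$, in any direction of $V$. The directions outside $K$ will change some later covariance at order $\sigma^6$ or lower.

The space $K$ is $\Ad$-invariant, so $[\g,K]\subset K$. The map $\Pi$ vanishes on $K+[K,\Q]$. By \eqref{eq:ker}, $K$ satisfies the hypotheses of the following statement, which is proved in Section~\ref{sec:count}.

\begin{prop}\label{prop:count}
Let $K\subset V$ be a subspace with $[\g,K]\subset K$, and put $\bar K:=K+[K,\Q]$. If $\bar K\cap U_2\subset\g$, then $\dim V/K\ge N_k$.
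\end{prop}

\subsection{Building Two Factors with the Same Summary}

Cubes $y^3$ span $U_3$ modulo $U_2$. Modulo $U_2$, both $[x,y^3]$ and $\frac34[xy+yx,y^2]$ equal $3y^2[x,y]$. Therefore
\begin{align*}
V\subset\g+\Q+[\Q,\Q].
\end{align*}
Let $r=d(d+1)/2$, and fix a basis $q_1,\dots,q_r$ of $\Q$ made of positive definite elements. We can choose $x\in\g$ and $p_0,\dots,p_r\in\Q$, depending linearly on $w\in V$, such that
\begin{align}
w=x+p_0+\sum_{j=1}^r[p_j,q_j].\label{eq:decomp}
\end{align}
Since $n\ge2r+1$, each small $w$ defines a factor as follows:
\begin{enumerate}
\item $\bX_1$ has parameters $(\exp(\eps^2x),\,q_1+\eps p_0)$;
\item for $1\le j\le r$, $\bX_{2j}$ has parameters $(\bI,q_j+p_j)$ and $\bX_{2j+1}$ has parameters $(\bI,q_j-p_j)$;
\item any remaining increments have parameters $(\bI,q_1)$.
\end{enumerate}

Let $m(w)$ be the product of the corresponding series. The first increment contributes
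\begin{align*}
1+\eps q_1+\eps^2\big(x+p_0+\gamma_2(q_1)\big)+O(\eps^3),
\end{align*}
and the $j$th pair contributes
\begin{align*}
1+2\eps q_j+\eps^2\big(\gamma_2(q_j+p_j)+\gamma_2(q_j-p_j)+q_j^2-p_j^2+[p_j,q_j]\big)+O(\eps^3).
\end{align*}
The terms of order $\eps$ do not depend on $w$. Among those of order $\eps^2$, the terms $x+p_0$ and $[p_j,q_j]$ are odd in $w$, and the rest is even. Hence
\begin{align}
m(w)=1+\eps m_1+O(\eps^2),\qquad m(w)-m(-w)\stackrel{\eqref{eq:decomp}}{=}2\eps^2w+\eps^3\ell(w),\label{eq:mw}
\end{align}
with $m_1$ constant and $\ell$ polynomial.

By Proposition~\ref{prop:count}, there is a subspace $W\subset V$ of dimension $N_k$ with $W\cap K=0$. Fix a sphere $\mathbb S$ about $0$ in $W$, small enough that for $\eps\le1$ all covariances above are positive definite and the nominal rotation angle is less than $\pi/2$.

The Borsuk--Ulam theorem states that a continuous map from the sphere of $\R^M$ to $\R^N$, with $N<M$, takes the same value at some pair of antipodal points \cite{matousek}. So for every $\sigma\le1$ and every scheme of size $N<N_k$, there is $w\in\mathbb S$ such that the factors defined by $w$ and $-w$ have the same summary.

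\subsection{Telling the Two Factors Apart}

A \emph{test} is a triple $(g,q,q')$ with $g\in G$ and $q,q'$ positive definite. It specifies
\begin{align*}
\bX_0=g\exp(\sigma\eta_0),\qquad \bX_{n+1}=\exp(\sigma\eta_{n+1})g^{-1}=g^{-1}\exp(\sigma\Ad_g\eta_{n+1}),
\end{align*}
where $\eta_0$ and $\eta_{n+1}$ have covariances $q$ and $q'$. Let $\Delta(g,q,q')$ be the covariance of \eqref{eq:prod} for $w$, minus the one for $-w$.

Apply Lemma~\ref{lem:taylor} with $m^\pm=\Ad_g(\gamma(q)\,m(\pm w)\,\gamma(q'))$. Both series equal $1+\eps b+O(\eps^2)$, where $b=\Ad_g(q+m_1+q')$, and
\begin{align*}
m^+-m^-\stackrel{\eqref{eq:mw}}{=}\Ad_g\big(2\eps^2w+\eps^3(\ell(w)+2qw+2wq')\big).
\end{align*}
Let $\Psi''$ be the second differential of $\Psi$ at $1$. Taylor's formula gives
\begin{align}
\Delta(g,q,q')=2\eps^2\,\Pi(\Ad_gw)+\eps^3\Big(\Pi\big(\Ad_g(\ell(w)+2qw+2wq')\big)+2\Psi''(b,\Ad_gw)\Big)+O(\eps^4).\label{eq:D1}
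\end{align}
Exchanging $q$ and $q'$ changes neither $\ell(w)$ nor $b$. Thus
\begin{align}
\Delta(g,q,q')-\Delta(g,q',q)=2\eps^3\,\Pi\big(\Ad_g[w,q'-q]\big)+O(\eps^4).\label{eq:D2}
\end{align}

Every element of $\Q$ is a difference of two positive definite ones. So $K$ is the common kernel, over all tests, of the linear maps
\begin{align*}
w\mapsto\Pi(\Ad_gw),\qquad w\mapsto\Pi(\Ad_g[w,q'-q]).
\end{align*}
As $V$ has finite dimension, finitely many tests suffice to cut out $K$. We fix such a list, closed under the exchange of $q$ and $q'$. The sphere $\mathbb S$ is compact and disjoint from $K$. Hence there is $c_0>0$ such that, at each $w\in\mathbb S$, one of these finitely many maps has a value of norm at least $c_0$.

The remainders in \eqref{eq:D1} and \eqref{eq:D2} are uniform over $\mathbb S$ and the list. For $\eps$ below a threshold that does not depend on the scheme, some test in the list therefore has $\|\Delta\|\ge c_0\eps^3/2$. On this test the readout returns the same matrix for $w$ and $-w$. One of its two errors is at least $c_0\sigma^6/4$. All the parameters used lie in a fixed compact set, which proves Theorem~\ref{thm:main}(a).\hfill$\square$

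\section{Counting the Visible Directions}\label{sec:count}

This section proves Proposition~\ref{prop:count}. We complexify all spaces, which preserves the hypotheses and the dimensions. The symbol $\equiv$ denotes congruence modulo $\bar K$.

\subsection{Weights \& Primitive Vectors}

The rotational part of $\g$ has a basis $e,h,f$ with
\begin{align*}
[h,e]=e,\qquad[h,f]=-f,\qquad[e,f]=2h.
\end{align*}
The translational part is spanned by elements $E_a,H_a,F_a$ that depend linearly on $a\in\C^k$. They commute with each other and transform like $e,h,f$. In particular,
\begin{align*}
[h,E_a]=[H_a,e]=E_a,\qquad [f,E_a]=[F_a,e]=-2H_a,\qquad [h,F_a]=-F_a,\qquad [e,E_a]=[h,H_a]=0.
\end{align*}
Numerical indices refer to a basis of $\C^k$.

A vector $u$ has \emph{weight} $j$ if $[h,u]=ju$, and is \emph{primitive} if in addition $[e,u]=0$. Every vector of $U_3$ of nonzero weight lies in $[h,U_3]\subset V$. In a finite-dimensional module over $e,h,f$, let $n_j$ be the dimension of the space of primitive vectors of weight $j$. The module then has dimension $\sum_j(2j+1)n_j$ \cite[\S7]{humphreys}.

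We will use the elements
\begin{align*}
\kappa&:=fe+(h+2)(h-1), & Z_a&:=[\kappa,E_a]=2(hE_a-H_ae),\\
P_{ab}&:=H_aH_b+\tfrac12(E_aF_b+E_bF_a), & Y&:=H_1E_2-H_2E_1,
\end{align*}
with all terms in $Y$ omitted if $k=1$. Up to a constant, $\kappa$ is the Casimir element, so it commutes with $e,h,f$. The scalar product $P_{ab}$ also commutes with them. The vectors $e$, $E_a$, $Z_a$, $Y$, $eP_{ab}$ and $\kappa E_a$ are primitive of weight 1, and
\begin{align}
[Z_a,E_b]=2E_aE_b.\label{eq:ZE}
\end{align}
For a symmetric tensor $s\in S^2\C^k$, we write $P_s$ and $(EE)_s$ for the linear extensions of $P_{ab}$ and $E_aE_b$.

The hypothesis gives $\bar K\cap\Q=0$. In particular,
\begin{align}
\alpha e^2+eE_b+(EE)_s\equiv0\quad\Longrightarrow\quad\alpha=0,\ b=0,\ s=0.\label{eq:indep}
\end{align}
It also gives $K\cap U_2=0$. Indeed, an element $x$ of this intersection lies in $\g$, and $[x,y^2]\in\bar K\cap\Q=0$ for all $y\in\g$. So $y[x,y]=0$ in $S^2\g$ for all $y$. This makes $x$ central in $\g$, hence zero.

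Thus $U_2$ embeds in $V/K$. Write $\mathbf 1,\mathbf 3,\mathbf 5$ for the irreducible modules of these dimensions. Then
\begin{align*}
U_2\simeq(\mathbf 1\oplus\mathbf 5)\otimes S^2\C^{k+1}\ \oplus\ \mathbf 3\otimes\big(\C^{k+1}\oplus\textstyle\bigwedge^2\C^{k+1}\big).
\end{align*}
For $k\in\{1,2\}$ this gives $n_1(U_2)=3k$ and $n_3(U_2)=0$. The vectors of weight 2 in $U_2$ are those in \eqref{eq:indep}.

Put $\delta_j:=n_j(V/K)-n_j(U_2)\ge0$. Since $\dim U_2$ is 27 or 54, it suffices to prove
\begin{align}
3\delta_1+5\delta_2+7\delta_3\ \ge\ \begin{cases}6&\text{if }k=1,\\15&\text{if }k=2.\end{cases}\label{eq:goal}
\end{align}

\subsection{Deriving New Relations}

Although $\bar K$ is defined by commutators, it contains many products.

\begin{lem}\label{lem:mult}
Let $u\in K$ have weight $j\ne0$, and let $x\in\g$ have weight $j'\ne-j$. Then $xu\equiv ux\equiv0$.
\end{lem}

\begin{proof}
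For $y\in\g$ and $v\in K$, the identity $[y^2,v]=2y[y,v]-[y,[y,v]]$ gives $y[y,v]\equiv0$. Taking $y=h$ shows that $hv\equiv0$ whenever $v\in K$ has nonzero weight. Polarizing in $y$ gives $x[h,u]+h[x,u]\equiv0$. The vector $[x,u]\in K$ has weight $j+j'\ne0$, so the second term lies in $\bar K$. Hence $jxu\equiv0$. Finally, $ux=xu-[x,u]$.
\end{proof}

The argument depends on the subspace
\begin{align*}
D:=\{a\in\C^k:\ e^2E_a\in K\}.
\end{align*}
For $a\in D$ and any $b\in\C^k$, invariance of $K$ gives
\begin{align}
\tfrac12[H_b,e^2E_a]&=eE_aE_b\ \in K,\label{r1}\\
-\tfrac12[f,e^2E_a]&=(2h-1)eE_a+e^2H_a\ \in K,\label{r2}\\
-\tfrac12[F_b,e^2E_a]&=2eE_aH_b+E_aE_b\ \in K,\label{r3}\\
\tfrac12[F_b,e^2E_a]-\tfrac12[f,eE_aE_b]&=(h-1)E_aE_b+e(H_aE_b-H_bE_a)\ \in K.\label{r4}
\end{align}
Since $eZ_a=2(h-2)eE_a-2e^2H_a$, relation \eqref{r2} can be rewritten as
\begin{align}
eZ_a-6(h-1)eE_a\in K.\label{r5}
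\end{align}

Now let both $a$ and $b$ lie in $D$. The symmetric and antisymmetric parts of \eqref{r4} give
\begin{align}
(h-1)E_aE_b\in K,\qquad e(H_aE_b-H_bE_a)\in K.\label{r6}
\end{align}
Together with \eqref{r3}, this yields
\begin{align}
Z_aE_b=2(h-1)E_aE_b-2eE_bH_a\equiv E_aE_b.\label{r7}
\end{align}
By Lemma~\ref{lem:mult}, $e^2E_aF_b\equiv e^2E_bF_a\equiv0$. The same lemma lets us multiply \eqref{r2} by $H_b$ on the right, and \eqref{r3} by $2h-1$ on the left. Therefore
\begin{align}
e^2P_{ab}\equiv e^2H_aH_b\stackrel{\eqref{r2}}{\equiv}-(2h-1)eE_aH_b\stackrel{\eqref{r3}}{\equiv}\tfrac12(2h-1)E_aE_b\stackrel{\eqref{r6}}{\equiv}\tfrac12E_aE_b.\label{r8}
\end{align}

The next two lemmas show that a small $D$ forces visible directions of weight 3, and a large $D$ forces visible directions of weight 1.

\begin{lem}\label{lem:three}
If $e^3\in K$, then $D=\C^k$. If $e^3\notin K$, then $\delta_3\ge1+k-\dim D$.
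\end{lem}

\begin{proof}
Suppose that $e^3+e^2E_a\in K$ for some $a$. Taking brackets successively with arbitrary $H_b$, $H_c$ and $H_{c'}$ shows that $K$ contains
\begin{align*}
3e^2E_b+2eE_aE_b,\qquad 6eE_bE_c+2E_aE_bE_c,\qquad 6E_bE_cE_{c'}.
\end{align*}
Reading this list backwards, $K$ contains all $E_bE_cE_{c'}$, then all $eE_bE_c$, then all $e^2E_b$. So $D=\C^k$ and $e^3\in K$. The case $a=0$ is the first claim.

If $e^3\notin K$, no such $a$ exists. The primitive vectors $e^3$ and $e^2E_a$ then span a space of dimension $1+k-\dim D$ in $V/K$.
\end{proof}

\begin{lem}\label{lem:one}
If $k=1$ or $eY\in K$, then $\delta_1\ge\dim S^2D$.
\end{lem}

\begin{proof}
Suppose that
\begin{align*}
u=eP_s+Z_c+E_b+\alpha e+\beta Y\in K,\qquad s\in S^2D.
\end{align*}
All terms except $Z_c$ commute with $E_1$. By \eqref{eq:ZE}, $[u,E_1]=2E_cE_1$ lies in $K$, so $c=0$. Lemma~\ref{lem:mult} and \eqref{r8} then give
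\begin{align*}
0\equiv eu\equiv\tfrac12(EE)_s+eE_b+\alpha e^2 .
\end{align*}
By \eqref{eq:indep}, $s$, $b$ and $\alpha$ vanish. Then $\beta Y\in K\cap U_2=0$. We have found $3k+\dim S^2D$ primitive vectors of weight 1 that are independent modulo $K$.
\end{proof}

\subsection{The Four Cases}

By Lemma~\ref{lem:three}, the following cases are exhaustive, and $e^3\notin K$ in the first three.

\subsubsection{Case $D=0$}
Lemma~\ref{lem:three} gives $\delta_3\ge k+1$. The left side of \eqref{eq:goal} is at least 14 for $k=1$, and 21 for $k=2$.

\subsubsection{Case $k=2$ and $\dim D=1$}
Here $\delta_3\ge2$, which contributes 14. If $\delta_2\ge1$ we are done, so assume $\delta_2=0$. Choose the basis of $\C^2$ with its first vector in $D$.

The vector $eZ_1$ is primitive of weight 2. As $\delta_2=0$, it is congruent modulo $K$ to a vector of weight 2 in $U_2$. By \eqref{r5}, for some $\alpha,b,s$,
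\begin{align*}
(h-1)eE_1+\alpha e^2+eE_b+(EE)_s\in K.
\end{align*}
The bracket with $H_j$ gives
\begin{align*}
(h-1)E_1E_j+2\alpha eE_j+E_bE_j\in K\qquad(j=1,2).
\end{align*}
For $j=1$ the first term lies in $K$ by \eqref{r6}, so $\alpha=0$ and $b=0$ by \eqref{eq:indep}. For $j=2$ we then get $(h-1)E_1E_2\in K$, and \eqref{r4} gives $eY\in K$. Lemma~\ref{lem:one} yields $\delta_1\ge1$. The left side of \eqref{eq:goal} is at least 17.

\subsubsection{Case $D=\C^k$ and $e^3\notin K$}
Here $\delta_3\ge1$. By \eqref{r6}, Lemma~\ref{lem:one} applies and gives $\delta_1\ge k(k+1)/2$. The left side of \eqref{eq:goal} is at least 10 for $k=1$, and 16 for $k=2$.

\subsubsection{Case $e^3\in K$}
Here $D=\C^k$, and $K$ contains $-\frac16[F_a,e^3]=e^2H_a+eE_a$. Subtracting this from \eqref{r2} and using \eqref{r5}, we obtain
\begin{align}
(h-1)eE_a\in K,\qquad eZ_a\in K.\label{r9}
\end{align}
Let $v$ be $eE_a$ or $E_aE_b$. Then $ev\in K$, by the definition of $D$ or by \eqref{r1}. Also $(h-1)v\in K$, by \eqref{r9} or \eqref{r6}. Lemma~\ref{lem:mult} gives
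\begin{align}
\kappa v=f(ev)+(h+2)(h-1)v\equiv0.\label{r10}
\end{align}
Moreover $eY\in K$ by \eqref{r6}, and so $YE_1=[H_1,eY]\in K$.

Suppose now that
\begin{align*}
u=\kappa E_a+eP_s+Z_c+E_b+\alpha e+\beta Y\in K.
\end{align*}
By Lemma~\ref{lem:mult} and \eqref{r8}--\eqref{r10},
\begin{align*}
0\equiv eu\equiv\tfrac12(EE)_s+eE_b+\alpha e^2,
\end{align*}
so $s$, $b$ and $\alpha$ vanish. Next, \eqref{r7} and \eqref{r10} give $0\equiv uE_1\equiv E_cE_1$, so $c=0$. Then
\begin{align*}
0\equiv[u,E_1]=Z_1E_a\stackrel{\eqref{r7}}{\equiv}E_1E_a,
\end{align*}
so $a=0$. Finally, $\beta Y\in K\cap U_2=0$.

Hence $\delta_1\ge k+k(k+1)/2$. The left side of \eqref{eq:goal} is at least 6 for $k=1$, and 15 for $k=2$. This proves \eqref{eq:goal} in all cases, and with it Proposition~\ref{prop:count} and Theorem~\ref{thm:main}.\hfill$\square$

\section{Conclusion}

For continuous summaries of factors made of at least 91 independent concentrated Gaussian increments, the worst-case order achieved in \cite{brossard} with 54 numbers cannot be improved with up to 68, under any convention. With 69 numbers and a suitable convention, the recursion \eqref{eq:rec} is exact. For poses the same jump occurs between 32 and 33 numbers.

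The lower bound uses covariances that vary from one increment to the next, and factors that are compounded on both sides. We do not determine the threshold for one fixed sensor noise model, or for a filter that only ever multiplies on the right. The exact schemes propagate covariances that agree with the logarithmic one at leading order. For the logarithmic covariance itself, we show that at least 69 numbers are needed to pass fourth order, but not that they suffice. We also leave open whether 75 is minimal in Proposition~\ref{prop:psd}.

\appendix[Proof of Lemma~\ref{lem:taylor}]

Let $\psi$ be a smooth function of polynomial growth on $G$. By the definition of the pairing, the Taylor series of $\psi(\bT)$ in $\sigma$ is
\begin{align*}
\big\langle\Ad_g\big(e^{\sigma\eta_0}e^{\sigma^4x}e^{\sigma\eta_1}\cdots e^{\sigma\eta_{n+1}}\big),\psi\big\rangle,
\end{align*}
with the exponentials expanded formally in $U$. On the event $\max_i\|\sigma\eta_i\|\le1$, the remainder after degree 7 is at most $C\sigma^8(1+\max_i\|\eta_i\|)^8$. By Gaussian tails and polynomial growth, the complementary event contributes less than any power of $\sigma$ to the expectations. Odd powers of $\sigma$ have coefficients that are odd in $(\eta_i)$, and so have zero mean. Independence then gives
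\begin{align}
\E[\psi(\bT)]=\langle m,\psi\rangle+O(\eps^4).\label{eq:weak}
\end{align}
The coefficient of $\eps^j$ in $m$ lies in $U_{2j}$ for $j\ge1$, so $m\in1+U_6$.

Put $\zeta_t:=\zeta(\exp(-t)\,\cdot\,)$ and $\chi_t:=\chi(\exp(-t)\,\cdot\,)$. Estimate \eqref{eq:weak} holds for these functions, uniformly for $t$ near $0$ and for parameters in compact sets. The smooth map $(t,m)\mapsto\langle m,\zeta_t\rangle$ vanishes at $(0,1)$, where its derivative in $t$ is $-\bI$. By the implicit function theorem, its nearby zeros form a smooth graph $t=\tau(m)$.

Write the mean as $\bar\bT=\exp(t)$, where $t\to0$ uniformly as $\sigma\to0$. By \eqref{eq:meancov} and \eqref{eq:weak}, $\langle m,\zeta_t\rangle=O(\eps^4)$, and hence $t=\tau(m)+O(\eps^4)$. A second use of \eqref{eq:weak} gives
\begin{align*}
\Sigma=\Psi(m)+O(\eps^4),\qquad\Psi(m):=\langle m,\chi_{\tau(m)}\rangle .
\end{align*}
Since $\chi$ has zero differential at the identity, the differential of $\Psi$ at $1$ is $u\mapsto\langle u,\chi\rangle=\Pi(u)$.\hfill$\square$

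\end{document}
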